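\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\hel}{\mathsf h}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Optimal Worst-Case Leakage of Local Constraints in Distributed Convex Optimization over Public Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a network of agents must reveal about its local constraints to solve a convex optimization problem, when an eavesdropper with unlimited computing power reads all messages. The leakage of an agent is the squared Hellinger distance between the distributions of the messages with and without its constraint. Consider $n$ agents, $d\ge16$ variables, an optimum determined by the constraints of at most $k$ agents, $2\le k\le d$, and a tolerance $\gamma\le\min\{1/d,2^{-42}\}$. The smallest achievable worst-case sum of the leakages is of order
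\[
\min\{d\log(1/\gamma),\ kd\log(1+n/(kd))\}.
\]
The lower bound holds for all randomized protocols with success probability $3/4$, including those that add noise. The upper bound is attained on every strongly connected directed graph. If the agents form two equally large areas and all communication inside an area is secure, the worst-case leakage is still at least of order $\min\{n,kd,d\log(1/\gamma)\}$. For economic dispatch with one balance equation and strictly convex, differentiable costs, leakage $2k$ suffices.
\end{abstract}

\section{Introduction}
We consider networks of agents that minimize a sum of cost functions subject to a global constraint, known to everybody, and to local constraints, each known to one agent. In the distributed economic dispatch problem (DEDP), for example, the power balance is global and the generator limits are local. Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} build their push-sum gradient descent-ascent on this distinction, with the aim of keeping the local constraints private. Like the methods in \cite{NOP,ZM}, it never transmits a local constraint. The transmitted iterates nevertheless depend on the constraints. Some dependence is unavoidable, because the binding constraints determine the solution. But at most $d$ agents are needed to determine a solution in $\mathbb R^d$, however large the network is. This raises the question of how much the other agents have to give away.

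Several works protect constraints by specific mechanisms. Noise is added in \cite{HTP}, and \cite{HRRU} shows that differential privacy for all constraints is in general incompatible with satisfying all of them. The method in \cite{BBGJO} addresses resource allocation, and \cite{MU} treats finite feasible sets. These works do not determine the least total loss of privacy at which a general convex problem can be solved.

A second line of work studies communication. Constraints consensus \cite{NB} exchanges bases of constraints. Clarkson's reweighting algorithm \cite{Cl} samples $O(d^3\log n)$ constraints and underlies the distributed methods in \cite{AKZ,VWW}. Two-party linear feasibility over a known list of $n$ inequalities needs between $\Omega(d\log(n/d))$ and $O(d^2\log d\log n)$ bits \cite{BKMS}. A lower bound on communication does not give a lower bound on leakage, since long messages may hardly depend on any single constraint.

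We measure privacy directly. For each agent, we ask how well an eavesdropper can tell whether that agent has its constraint at all, and we sum over the agents. The measure is related to average sensitivity \cite{VY}, applied to the messages instead of the output, and to contextual privacy \cite{HH}. A trusted coordinator who publishes only the optimum has leakage at most $k$, the number of agents that determine it.

Our contributions are the following. First, we prove that over public links the optimal worst-case leakage at tolerance $\gamma$ is of order
\begin{equation}\label{eq:law}
\Lambda_0=\min\Big\{d\log\frac1\gamma,\ kd\log\Big(1+\frac n{kd}\Big)\Big\},
\end{equation}
for $d\ge16$, $2\le k\le d$ and $\gamma\le\min\{1/d,2^{-42}\}$. The main part is the lower bound, which places no restriction on the form or the number of the messages. The upper bound is reached by methods in which a few agents disclose their constraints and all others act as if they had none. Hence noise cannot improve the order. Secondly, we show that securing all links inside two equally large areas saves at most a factor $O(\log(2+n/(kd)))$. Finally, we show that the DEDP of \cite{ZTWA} admits leakage $2k$. All results concern the constraints. The costs may be communicated.

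Section \ref{sec:not} fixes the notation. Section \ref{sec:alg} defines the leakage and proposes an algorithm, which Section \ref{sec:up} analyzes. Section \ref{sec:low} proves the lower bounds and the two main theorems. Section \ref{sec:edp} treats the DEDP, and Section \ref{sec:con} concludes.

\section{Notation and Graphs}\label{sec:not}
We write $[n]=\{1,\dots,n\}$. Norms and distances are Euclidean, and $\log$ has base two. For probability measures $P,P'$, the squared Hellinger distance is $\hel^2(P,P')=1-\int\sqrt{dP\,dP'}$. Its root $\hel$ is a metric, and the total variation distance satisfies $\hel^2\le\TV\le\sqrt2\,\hel$.

The agents communicate over a strongly connected directed graph. By forwarding, any message reaches all agents in $n-1$ steps, and the copies tell an eavesdropper nothing new. Conversely, the messages of any network algorithm can be listed one after another. We therefore describe all methods as sequences of public messages. The same reduction applies to time-varying graphs whose union over every window of a known length is strongly connected.

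\section{Threshold descent-ascent}\label{sec:alg}
\subsection{Problem formulation and leakage of a protocol}
An instance $S$ is a problem
\begin{equation}\label{eq:prob}
\min_{\bm x\in\X}F(\bm x)=\sum_{i=1}^nF_i(\bm x)\quad\text{s.t. }\bm x\in\X_i,\ i\in[n].
\end{equation}
The set $\X$ is global, and $\X_i=\{\bm x\in\X:\bm g_i(\bm x)\le\bm0\}$ is known only to agent $i$. An agent without constraint has $\X_i=\X$.

\begin{assum}\label{as:prob}
The sets $\X\subset[-1,1]^d$ and $\X_i$ are convex and compact, and $\bigcap_i\X_i\ne\emptyset$. The function $F$ is continuous and strictly convex on $\X$.
\end{assum}

For $G\subset[n]$, let $\bm x(G)$ minimize $F$ over $\X\cap\bigcap_{i\in G}\X_i$. Put $\bm x^*=\bm x([n])$ and $F^*=F(\bm x^*)$. Let $k(S)$ be the smallest size of a set $B$ with $\bm x(B)=\bm x^*$. A point $\bm x\in\X$ is a \emph{$\gamma$-solution} if $\dist(\bm x,\X_i)\le\gamma$ for all $i$ and
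\[
F(\bm x)\le F^*+\gamma\big(\max\nolimits_\X F-F^*\big).
\]
We allow $\gamma=0$, with $\log(1/0)=\infty$.

\begin{assum}\label{as:prot}
A protocol consists of finitely many messages $\tau=(\tau_1,\dots,\tau_T)$ from standard Borel spaces. The sender of $\tau_t$ is determined by $\tau_{<t}$. The conditional law of $\tau_t$ depends only on $\tau_{<t}$, on $\X$ and on the sender's data. The last message is the output.
\end{assum}

Public random numbers can be sent as a first message. Private random numbers and memory are covered too, because the random numbers of different agents remain independent given the messages. Secret keys shared in advance are excluded.

Let $P_S$ be the law of the transcript $\tau$ on instance $S$. Let $S-i$ arise from $S$ by deleting the constraint of agent $i$ and keeping its cost. The \emph{leakage} is
\[
\Lambda(S)=\sum_{i=1}^n\hel^2(P_S,P_{S-i}).
\]
A protocol \emph{solves} $S$ if it outputs a $\gamma$-solution with probability at least $3/4$. Among the protocols that solve all instances with $k(S)\le k$, let $\Lambda^*(n,d,k,\gamma)$ be the infimum of the worst leakage on these instances.

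\begin{remark}
Keeping constraints local does not make the leakage small. Take $\X=[-1,1]$, $F_i=x^2$ and $g_i=b_i-x$ with $0<b_i<1$, so that $k(S)=1$. Start the method of \cite{ZTWA} with zero iterates and multipliers. Then $x_i[2]>0$ on $S$ and $x_i[2]=0$ on $S-i$. Thus $\Lambda(S)=n$.
\end{remark}

Call $i$ a \emph{support agent} of $G$ if $\bm x(G\setminus\{i\})\ne\bm x(G)$. The following facts are standard, see \cite{Cl,CC}.

\begin{lemma}\label{lem:basis}
Given Assumption \ref{as:prob}, the following holds.
\begin{enumerate}[a)]
\item Every $G$ has at most $d$ support agents.
\item If $\bm x(B)=\bm x^*\ne\bm x(G)$, then $\bm x(G)\notin\X_i$ for some $i\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a): The convex set $\{\bm x\in\X:F(\bm x)<F(\bm x(G))\}$ and the sets $\X_i$, $i\in G$, have no common point. By Helly's theorem, at most $d+1$ of them have none, and the first set must be among these. The others give $G'\subset G$ with $|G'|\le d$ and $\bm x(G')=\bm x(G)$. Every support agent lies in $G'$.

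Part b): We have $F(\bm x(G))\le F(\bm x(B))$. If $\bm x(G)$ were feasible for $B$, uniqueness would give $\bm x(G)=\bm x(B)$.
\end{proof}

\subsection{Threshold descent-ascent}
Fix an integer $K\ge1$. Each agent draws once a private threshold $\zeta_i$, uniformly from $(0,1]$, and keeps a private weight with $\mu_i[0]=2^{-K}$. The set $G[t]$, with $G[0]=\emptyset$, contains the agents that have disclosed their constraints. For $0\le t<kK$, the updates are
\begin{subequations}\label{eq:alg}
\begin{align}
\bm x[t]&=\bm x(G[t]),\label{eq:desc}\\
\mu_i[t+1]&=\begin{cases}2\mu_i[t],&\bm x[t]\notin\X_i,\\ \mu_i[t],&\bm x[t]\in\X_i,\end{cases}\\
G[t+1]&=G[t]\cup\{i:\bm x[t]\notin\X_i,\ \mu_i[t+1]\ge\zeta_i\}.
\end{align}
\end{subequations}
The output is $\bm x[kK]=\bm x(G[kK])$. An agent announces its constraint when it joins $G$. Before that, it reports neither its violations nor its weight. The doubling rule is Clarkson's \cite{Cl}, and thresholds that are drawn only once are used in online rounding \cite{AABN}.

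\begin{remark}
Step \eqref{eq:desc} has global constraints only. The agents can solve it exactly after announcing their costs, or approximately by a push-sum method such as \cite{ZTWA,TLR}. Suppose its error is at most $e$, where $2e$ is below every positive value of $\dist(\bm x(G),\X_i)$. Declaring a violation at distance greater than $e$ then produces the same sets $G[t]$. The inner messages depend only on the costs and the disclosed constraints, so the leakage bound below remains valid.
\end{remark}

\section{Convergence and leakage of proposed algorithm}\label{sec:up}
The next proof applies the leave-one-out idea of the sampling lemma \cite{GW} to an entire run.

\begin{prop}\label{prop:thr}
Let Assumption \ref{as:prob} hold and $k(S)\le k$. Then \eqref{eq:alg} outputs $\bm x^*$, and
\[
\Lambda(S)\le\E|G[kK]|\le n2^{1-K}+2kdK.
\]
For $K=\lceil\log(1+n/(kd))\rceil$, the leakage is at most $6kd\log(1+n/(kd))$.
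\end{prop}
\begin{proof}
An agent has joined $G$ by its $K$-th violation and is never violated afterwards. By Lemma \ref{lem:basis}b), at most $kK$ iterates differ from $\bm x^*$. Once $\bm x^*$ is reached, nothing changes. Hence $\bm x[kK]=\bm x^*$.

Run the algorithm on $S$ and on $S-i$ with the same thresholds. The transcripts agree unless $i$ discloses. Thus $\hel^2(P_S,P_{S-i})\le\Pr(i\text{ discloses})$, which gives the first inequality.

Call $i$ \emph{pivotal} if it is a support agent of $G[t]$ for some $t<kK$. By Lemma \ref{lem:basis}a), at most $kdK$ agents are pivotal. Fix all thresholds except $\zeta_i$. Let $\bm x'[t],G'[t]$ be the run on $S-i$, and let $v$ count the times $t<kK$ with $\bm x'[t]\notin\X_i$. Agent $i$ discloses exactly if $v\ge1$ and $\zeta_i\le2^{v-K}$.

Suppose $v\ge2$ and $\zeta_i\le2^{v-1-K}$. Then $i$ belongs to $G$ at the last of these $v$ times, so the two iterates differ there. Let $t$ be the first time with $\bm x[t]\ne\bm x'[t]$. The other agents have seen the same iterates before $t$, so $G[t]\setminus\{i\}=G'[t]$. Hence $i$ is pivotal. For every $v$ we obtain
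\[
\Pr(i\text{ discloses})\le2^{1-K}+2\Pr(i\text{ pivotal}).
\]
Averaging over the other thresholds and summing over $i$ gives the second inequality. The last claim follows by substitution if $n\ge kd$. Otherwise, $\Lambda(S)\le n\le kd\log(1+n/(kd))$.
\end{proof}

For coarse tolerances, the classical center of gravity method is better, see \cite{NY}.

\begin{prop}\label{prop:cog}
Given Assumption \ref{as:prob} and $0<\gamma\le1$, a deterministic protocol finds a $\gamma$-solution with leakage at most $\lceil3d\ln(2\sqrt d/\gamma)\rceil$.
\end{prop}
\begin{proof}
The costs are announced. Start with $\mathcal P=\X$ and measure volumes in the affine hull of $\X$. In each step, let $\bm x$ be the centroid of $\mathcal P$. Ask the agents in order whether $\dist(\bm x,\X_i)>\gamma$. The first who says yes discloses, and $\mathcal P$ is intersected with the closed $\gamma$-neighborhood of $\X_i$. If nobody does, record $\bm x$ and intersect $\mathcal P$ with $\{F<F(\bm x)\}$. Stop if the volume becomes zero.

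By Gr\"unbaum's theorem \cite{Gr}, a convex subset that misses the centroid has at most a fraction $1-1/e$ of the volume. After the stated number of steps, some point $\bm z$ of $\bm x^*+\frac{\gamma}{2\sqrt d}(\X-\bm x^*)$ has therefore been removed. Since $\|\bm z-\bm x^*\|\le\gamma$, it was removed by a recorded point $\bm x$ with $F(\bm x)\le F(\bm z)$. By convexity, the best recorded point is a $\gamma$-solution. At most one agent discloses per step, and deleting any other constraint leaves the transcript unchanged.
\end{proof}

\section{Lower bounds for arbitrary protocols}\label{sec:low}
The hard instances have $H$ levels with $D$ blocks each. On every level, two \emph{key} agents in one hidden block determine a part of the solution. All other constraints are \emph{decoys}. A decoy is redundant, but its owner cannot tell it from a key. Decoys come in $L$ stages, and we show that on average each block has constant leakage on every level and stage. All levels share the same coordinates at different scales, so dimension $O(D+H)$ suffices.

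Throughout, $H,L\ge1$ and $D\ge2$ are integers with
\begin{equation}\label{eq:par}
4D+3H+2\le d,\qquad 2H\le k,\qquad\gamma\le2^{-42HL}.
\end{equation}
The costs are $F_i=\|\bm x\|^2$. We do not optimize constants.

\subsection{Construction of the constraint sets}
Let $\Omega$ be the set of words $\omega$ with $L$ letters $(a_j,b_j)\in\{\pm1\}^2$. Put $r_j=\sum_{i\le j}b_i3^{-i}$ and define a line and a point on it by
\[
\lambda_\omega(x)=\sum_{j=1}^La_j8^{-j}(x-r_{j-1}),\quad\bm\sigma(\omega)=(r_L,\lambda_\omega(r_L)).
\]
Then $\|\bm\sigma(\omega)\|\le1$. The affine function $\varphi_\omega(x,y)=y-\lambda_\omega(x)$ is $2$-Lipschitz and vanishes at $\bm\sigma(\omega)$. Let $\kappa=64^{-L}$.

\begin{lemma}\label{lem:lines}
If $\omega,\omega'$ share their first $j-1$ letters and $a'_j=-a_j$, then $a_jb_j\,\varphi_{\omega'}(\bm\sigma(\omega))\ge\kappa$.
\end{lemma}
\begin{proof}
The value $\varphi_{\omega'}(\bm\sigma(\omega))$ equals $2a_j8^{-j}(r_L-r_{j-1})$ plus
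\[
\sum_{i>j}8^{-i}\big[a_i(r_L-r_{i-1})-a_i'(r_L-r'_{i-1})\big].
\]
We have $b_j(r_L-r_{j-1})\ge3^{-j}/2$. Each bracket has modulus at most $(\frac12+3)3^{-j}$, so the sum has modulus at most $24^{-j}/2$. The signed value is thus at least $24^{-j}/2\ge\kappa$.
\end{proof}

Identify $[D]$ with $\mathbb Z_D$ and $\Omega$ with $\mathbb Z_2^{2L}$. The group $\Xi=[D]\times\Omega^D$ has between $32$ and $8^{LD}$ elements. Choose unit vectors $\bm e(v)\in\mathbb R^{D+1}$, $v\in\Xi$, with squared mutual distances at least $\kappa$. They exist because, by volume, a maximal $8^{-L}$-separated subset of the unit ball in $\mathbb R^D$ has at least $8^{LD}$ points, and it can be lifted to a hemisphere.

A \emph{code} $\theta$ consists of \emph{shares} $v_l^s\in\Xi$ for all levels $l\in[H]$ and signs $s=\pm$. The two shares of level $l$ define the \emph{secret}
\[
v_l^++v_l^-=(c_l,\omega_{l,1},\dots,\omega_{l,D}).
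\]
Let $\epsilon=\kappa/16$, so that $2^{-10L}\le\epsilon\le2^{-10}$. We use coordinates $\bm u_c\in\mathbb R^2$ for $c\in[D]$, $\bm w^\pm\in\mathbb R^{D+1}$, and $y_l^0,y_l^\pm\in\mathbb R$ for $l\in[H]$. Any remaining coordinates are zero. For a code $\theta$ and a level $l$, with $c=c_l$ and $\omega=\omega_{l,c}$, define the affine functions
\begin{align*}
\Psi_{\theta,l}&=\epsilon^l\varphi_\omega\Big(\epsilon^{-l}\Big(\bm u_c-\sum_{m<l}\epsilon^m\bm\sigma(\omega_{m,c})\Big)\Big)-y_l^0,\\
\Phi^s_{\theta,l}&=y_l^s-\Big\langle\bm e(v_l^s),\ \bm w^s-\sum_{m<l}\epsilon^m\bm e(v_m^s)\Big\rangle.
\end{align*}
The point $\bm z(\theta)$ has the coordinates
\[
\bm u_c=\sum_{l=1}^H\epsilon^l\bm\sigma(\omega_{l,c}),\qquad\bm w^s=\sum_{l=1}^H\epsilon^l\bm e(v_l^s),
\]
and its $y$-coordinates are chosen so that all $\Psi_{\theta,l}$ and $\Phi^s_{\theta,l}$ vanish at it. They satisfy $|y_l^0|\le4\epsilon^{l+1}$ and $|y_l^s|\le2\epsilon^l$.

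The global set $\X\subset[-1,1]^d$ is the convex hull of all $\bm z(\theta)$. The local set $\Y(l,c,\omega,v,s)$ is the convex hull of those $\bm z(\theta)$ for which one of the following holds:
\begin{enumerate}[(I)]
\item $s\,\varphi_\omega(\bm\sigma(\omega_{l,c}))\ge\kappa$;
\item $c_l=c$, $\omega_{l,c}=\omega$ and $v_l^s=v$.
\end{enumerate}
The \emph{keys} of $\theta$ are the $2H$ sets $\Y(l,c_l,\omega_{l,c_l},v_l^s,s)$.

\begin{lemma}\label{lem:keys}
Given \eqref{eq:par}, the following holds.
\begin{enumerate}[a)]
\item The keys of a code $\theta^*$ intersect exactly in $\bm z(\theta^*)$.
\item For any point $\bm x$, at most one code has all its keys within distance $\gamma$ of $\bm x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm x$ be within distance $\gamma$ of all keys of $\theta^*$. Let $j(\theta)$ be the first level on which $\theta$ differs from $\theta^*$, with $j(\theta^*)=\infty$. Call a distribution $\pi$ on codes \emph{admissible} if the mean of $\bm z(\theta)$ is within $\gamma$ of $\bm x$. We show by induction on $l$ that every admissible $\pi$ satisfies
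\begin{equation}\label{eq:ind}
\sum_{m\le l}\epsilon^m\pi(j=m)\le\gamma\epsilon^{-3l}.
\end{equation}
The case $l=0$ is trivial. For $l\ge1$, put $M=\gamma\epsilon^{-3(l-1)}$, $\Psi=\Psi_{\theta^*,l}$ and $\Phi^s=\Phi^s_{\theta^*,l}$. These functions are $3$-Lipschitz. Each $\bm u_c$ and $\bm w^s$ differs by at most $3\epsilon^{j(\theta)}$ between $\bm z(\theta)$ and $\bm z(\theta^*)$. With the bounds on the $y$-coordinates, this gives
\begin{equation}\label{eq:size}
|\Psi(\bm z(\theta))|,\ |\Phi^s(\bm z(\theta))|\le7\epsilon^{\min\{j(\theta),l\}}.
\end{equation}
For codes with $j(\theta)\ge l$, the definitions give two further facts.
\begin{itemize}
\item If $\theta$ satisfies (II) for the level-$l$ key of sign $s$, then $\Psi(\bm z(\theta))=0$. If it satisfies (I), then $s\Psi(\bm z(\theta))\ge\epsilon^l(\kappa-8\epsilon)\ge\epsilon^{l+1}$.
\item If the share $v_l^s$ of $\theta$ equals that of $\theta^*$, then $\Phi^s(\bm z(\theta))=0$. Otherwise $\Phi^s(\bm z(\theta))\ge\epsilon^l(\kappa/2-4\epsilon)\ge\epsilon^{l+1}$, because $\langle\bm e-\bm e',\bm e\rangle=\|\bm e-\bm e'\|^2/2$ for unit vectors.
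\end{itemize}
For $f\in\{\Psi,\Phi^\pm\}$, write $\pi[f]=\sum_{j(\theta)\ge l}\pi(\theta)f(\bm z(\theta))$. By \eqref{eq:size} and the induction hypothesis,
\begin{equation}\label{eq:close}
|\pi[f]-f(\bm x)|\le3\gamma+7M\le10M
\end{equation}
for every admissible $\pi$. Choose admissible $\pi^\pm$ supported on the codes that generate the two level-$l$ keys. Since $\pi^+[\Psi]\ge0\ge\pi^-[\Psi]$, inequality \eqref{eq:close} gives $|\pi^s[\Psi]|\le20M$. The codes of type (I) with $j\ge l$ therefore have $\pi^s$-mass at most $20M\epsilon^{-l-1}$. By \eqref{eq:size}, $\pi^s[\Phi^s]\le140M/\epsilon$.

By \eqref{eq:close} again, every admissible $\pi$ has $\pi[\Phi^s]\le160M/\epsilon$ for both signs. Hence $\epsilon^l\pi(j=l)\le320M/\epsilon^2$. As $1+320/\epsilon^2\le\epsilon^{-3}$, this proves \eqref{eq:ind}.

It follows that $\pi(\theta\ne\theta^*)\le\gamma\epsilon^{-4H}\le1/4$. Admissibility does not depend on $\theta^*$, which proves b). Every key contains $\bm z(\theta^*)$ by (II), so the case $\gamma=0$ proves a).
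\end{proof}

Let $\mathcal S$ be the finite family of instances in which every agent holds one set $\Y(\cdot)$ or no constraint, all keys of some code $\theta$ are present, and all constraints contain $\bm z(\theta)$. By Lemma \ref{lem:keys}a), these instances have $k(S)\le2H$. Each polytope is given by a fixed list of affine inequalities.

\subsection{Comparison of transcripts}
For two instances $S,S'$, let $\eta_t$ be the squared Hellinger distance between the two conditional laws of $\tau_t$ given $\tau_{<t}$, and put $A_t=\eta_1+\dots+\eta_t$. Note that $A_t$ is determined by $\tau_{<t}$. The last step before such a process exceeds a given value is therefore a stopping time. The following estimates are known for Hellinger processes \cite{JS}. We include a short proof.

\begin{lemma}\label{lem:hell}
The following holds for any two instances $S,S'$.
\begin{enumerate}[a)]
\item $\E_S\min\{1,A_T\}\le6\,\hel^2(P_S,P_{S'})$.
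\item If $\rho\le T$ is a stopping time with $A_\rho\le a$ on every transcript, the two laws of $\tau_{\le\rho}$ are within total variation $\sqrt{2a}$. In particular, $\TV(P_S,P_{S'})\le\sqrt{2a}+P_S(\rho<T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde P$ draw each message from the normalized geometric mean of the two conditional laws, and arbitrarily if $\eta_t=1$. The transcript densities satisfy $\sqrt{pp'}=\tilde p\prod_t(1-\eta_t)$. Hence
\begin{equation}\label{eq:geo}
\hel^2(P_S,P_{S'})=\tilde\E\Big[1-\prod\nolimits_t(1-\eta_t)\Big].
\end{equation}
Part a): Let $f=\min\{1,A_T\}$. By \eqref{eq:geo}, $\tilde\E f\le2\hel^2$. Since $p\le2\sqrt{pp'}+(\sqrt p-\sqrt{p'})^2$ and $\sqrt{pp'}\le\tilde p$, we get $\E_Sf\le2\tilde\E f+2\hel^2\le6\hel^2$.

Part b): For the protocol stopped at $\rho$, \eqref{eq:geo} gives $\hel^2\le a$. For the last claim, split any event according to whether $\rho=T$.
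\end{proof}

Summing Hellinger distances over the parts of an instance is an idea from information complexity \cite{BJKS}, and the arrangement in levels and blocks resembles the function studied in \cite{JKS}. From now on, $\alpha=2^{-20}$ and $\beta=2^{14}$.

\subsection{Networks with public links}
\begin{prop}\label{prop:low}
Let \eqref{eq:par} hold and $n\ge2HD\beta^L$. Every protocol that satisfies Assumption \ref{as:prot} and solves all instances in $\mathcal S$ has leakage at least $2^{-31}HDL$ on one of them.
\end{prop}
\begin{proof}
\emph{The random instance.} Draw a uniform code $\theta$ and create one role for each of its keys. For every level $l$, block $c$ and stage $j\in[L]$, create a \emph{band} of $\beta^{L-j+1}$ decoy roles. Let $(a_j,b_j)$ be letter $j$ of $\omega_{l,c}$. Each decoy of the band independently draws a uniform share $v$ and a uniform word $\omega'$ that agrees with $\omega_{l,c}$ in the first $j-1$ letters. If $a_j'=-a_j$, it holds $\Y(l,c,\omega',v,a_jb_j)$. Otherwise it has no constraint.

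There are at most $2HD\beta^L$ roles. Assign them to the agents by a uniform injection, and leave the other agents unconstrained. By Lemma \ref{lem:lines}, the resulting instance $S$ lies in $\mathcal S$. Let $W(l,c,j)$ be the total leakage of a band. Fix $l,j$ and draw $c'$ uniformly from $[D]\setminus\{c_l\}$. We prove
\begin{equation}\label{eq:band}
\E\,W(l,c',j)\ge2^{-30}.
\end{equation}
Summing over $l$ and $j$ then gives $\E\Lambda(S)\ge2^{-30}HL(D-1)$, as required.

\emph{Conditioning.} Let $J=\{c_l,c'\}$ and $R=\beta^{L-j+1}$. The \emph{front} consists of the two bands $(l,c,j)$, $c\in J$. The \emph{rear} consists of the two level-$l$ keys and the bands $(l,c,j')$ with $c\in J$ and $j'>j$. It has at most $4R/\beta$ roles. Let $S_0$ arise from $S$ by deleting the constraints of front and rear.

Condition on the unordered pair $J$, on the other levels, on the words $\omega_{l,c}$ for $c\notin J$, on the first $j-1$ letters of $\omega_{l,c}$ for $c\in J$, and on the draws and agents of all roles outside front and rear. This determines $S_0$. The block $c_l$ remains uniform on $J$, and the remaining letters remain independent and uniform. Each of the two shares $v_l^\pm$, taken alone, is uniform and independent of these. Front and rear are assigned uniformly within the set $I$ of remaining agents, where $|I|\ge2R$.

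A \emph{ticket} is a tuple $(i,c,\omega,v)$ with $i\in I$, $c\in J$, $v\in\Xi$ and a word $\omega$ that extends the known prefix of block $c$. Every role in front or rear has a ticket, which is uniform given its block. The ticket of each key is uniform among all tickets.

For a fixed transcript, let $A_t(i,\Y)$ be the process of Lemma \ref{lem:hell} that compares agent $i$ holding $\Y$ with agent $i$ holding no constraint. By Assumption \ref{as:prot}, the process for deleting several constraints is the sum of their individual processes. Put $\bar A_t=\min\{1,A_t/\alpha\}$. Let $\delta_t$ be the average over all tickets of
\[
\sum_{s=\pm}\bar A_t\big(i,\Y(l,c,\omega,v,s)\big).
\]
Each message has one sender, so $0\le\delta_t-\delta_{t-1}\le2/|I|\le1/R$. In the next two steps, $\tau$ is drawn from $P_{S_0}$. It is then conditionally independent of front and rear.

\emph{Step 1: the keys must become visible.} Let $S_1\in\mathcal S$ be $S_0$ with the two keys restored. Under $P_{S_1}$, the output is within $\gamma$ of all keys of $\theta$ with probability at least $3/4$. Under $P_{S_0}$, this has average probability at most $1/|\Xi|\le1/32$, by Lemma \ref{lem:keys}b). Given $\tau$, the sum of the two key processes exceeds $\alpha$ with probability at most $\min\{1,\delta_T\}$. Lemma \ref{lem:hell}b) yields
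\[
\tfrac34-\tfrac1{32}\le\sqrt{2\alpha}+\E\min\{1,\delta_T\}.
\]
Hence $\delta_T\ge1/16$ with probability at least $1/2$.

\emph{Step 2: a decoy band is often visible first.} Let $T_1,T_2,T_3$ be the first times at which the summed processes of the band $(l,c',j)$, of the band $(l,c_l,j)$ and of the rear exceed $\alpha$, with value $\infty$ if this never happens. Define the event
\[
\mathcal E=\{T_1\le\min\{T_2,T_3,T\}\}.
\]
Fix $\tau$ with $\delta_T\ge1/16$, and choose $t$ with $32/R\le\delta_t\le33/R$. Each rear role has $\E\bar A_t\le2\delta_t$. By Markov's inequality,
\[
\Pr(T_3\le t)\le264/\beta\le1/32.
\]
Given its ticket, a front decoy receives each sign with probability $1/4$. Thus its mean $\bar A_t$, averaged over the two blocks and the four values of letter $j$, is $\delta_t/4\ge8/R$. So there are a block and a value of its letter $j$ for which the sum of $\bar A_t$ over the band has mean at least $8$. This value occurs with probability $1/4$.

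Given the letter, the summands lie in $[0,1]$. Their covariances are non-positive, since words and shares are independent and agents are drawn without replacement. The variance is therefore at most the mean. By Chebyshev's inequality, the sum is at least $2$ with probability at least $1/2$. Hence $\Pr(\min\{T_1,T_2\}\le t)\ge1/8$.

The two bands are independent of which element of $J$ is $c'$, so $\Pr(T_1\le\min\{T_2,t\})\ge1/16$. Subtracting $\Pr(T_3\le t)$ and using Step 1, we find $\E\,P_{S_0}(\mathcal E)\ge1/64$.

\emph{Step 3: return to the true instance.} For fixed $S$, stop at $\rho=\min\{T_1,T_2,T_3,T+1\}-1$. The process comparing $S$ with $S_0$ is at most $3\alpha$ at time $\rho$, and $\mathcal E$ is determined by $\tau_{\le\rho}$. By Lemma \ref{lem:hell}b),
\[
\E\,P_S(\mathcal E)\ge1/64-\sqrt{6\alpha}\ge1/128.
\]
On $\mathcal E$, the sum of $\min\{1,A_T\}$ over the band $(l,c',j)$ is at least $\alpha$. Applying Lemma \ref{lem:hell}a) to $S$ and $S-i$ for each agent of this band gives $6\,\E W(l,c',j)\ge\alpha/128$. This proves \eqref{eq:band}.
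\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:prob} and \ref{as:prot} hold. There are absolute constants $C_1,C_2>0$ such that, for all $n\ge1$, $d\ge16$, $2\le k\le d$ and $0\le\gamma\le\min\{1/d,2^{-42}\}$,
\[
C_1\Lambda_0\le\Lambda^*(n,d,k,\gamma)\le C_2\Lambda_0,
\]
where $\Lambda_0$ is defined in \eqref{eq:law}.
\end{thm}
\begin{proof}
The upper bound follows from Propositions \ref{prop:thr} and \ref{prop:cog}. For the lower bound, note that $\Lambda_0\le2n$.

If $n<4\beta$, let $\X$ be a segment of length two, and let the only constraint select one of its endpoints. The two transcript laws are at total variation at least $1/2$. One of them is at total variation at least $1/4$ from the law without constraints, so its leakage is at least $1/32$.

Otherwise, put $\Gamma=\log(1/\gamma)/42\ge1$ and
\begin{align*}
D&=\lfloor\min\{d/8,\ n/(2\beta)\}\rfloor,\\
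H&=\lfloor\min\{k/2,\ d/8,\ \Gamma,\ n/(2\beta D)\}\rfloor.
\end{align*}
Let $L\ge1$ be maximal with $HL\le\Gamma$ and $2HD\beta^L\le n$. Then Proposition \ref{prop:low} applies.

If the minimum for $D$ or for $H$ is attained by its last entry, then $HD\ge n/(4\beta)$. Suppose not, so that $D\ge d/16$. If $H(L+1)>\Gamma$, then $HDL\ge d\Gamma/32$. In the remaining case, $H\ge k/16$ and $n<2HD\beta^{L+1}\le kd\beta^{L+1}$, which gives $\log(1+n/(kd))\le29L$. In every case, $HDL$ is at least a constant multiple of $\Lambda_0$.
\end{proof}

\begin{remark}
The lower bound carries over to the usual measures of privacy. It holds for the sum of total variation distances and for the sum of Kullback--Leibler divergences, since both dominate $\hel^2$. Suppose further that $P_S$ and $P_{S-i}$ are $(\varepsilon_i,\delta_i)$-indistinguishable in the sense of differential privacy. By \cite{KOV}, they are a common post-processing of binary randomized response with parameter $\varepsilon_i$ that reveals its input with probability $\delta_i$. Hence
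\[
\hel^2\le1-\frac{1-\delta_i}{\cosh(\varepsilon_i/2)}\le\delta_i+\frac{\varepsilon_i^2}8,
\]
and $\sum_i\min\{1,\delta_i+\varepsilon_i^2/8\}\ge C_1\Lambda_0$ on some instance.
\end{remark}

\begin{remark}
The hard instances are strongly convex quadratic programs with finitely many affine constraints, so they belong to the problem class of \cite{ZTWA}. As $\mathcal S$ is finite, the lower bound for $\gamma>0$ also applies to every asymptotically convergent method that is stopped late enough.
\end{remark}

\subsection{Networks with two secure areas}
Now split the agents into areas $+$ and $-$, each with at least $n_0\ge1$ agents. The eavesdropper sees only the messages between the areas and the output. Accordingly, we relax Assumption \ref{as:prot}: the law of a message may depend on all data in the sender's area. An area may thus aggregate its constraints and add noise in any way. The leakage is still summed over single agents.

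\begin{thm}\label{thm:areas}
Let $d\ge16$, $2\le k\le d$ and $0\le\gamma\le2^{-42}$. Every two-area protocol that solves all instances satisfying Assumption \ref{as:prob} and $k(S)\le k$ has, on one of them,
\[
\Lambda(S)\ge C_3\min\{n_0,\ kd,\ d\log(1/\gamma)\},
\]
where $C_3>0$ is an absolute constant.
\end{thm}
\begin{proof}
For $n_0=1$, use the segment from the previous proof. Otherwise, take $\Gamma$ as before, $L=1$, $D=\lfloor\min\{d/8,n_0\}\rfloor$ and $H=\lfloor\min\{k/2,d/8,\Gamma,n_0/D\}\rfloor$. It suffices to show leakage $2^{-29}H(D-1)$.

\emph{The random instance.} Reserve one agent of area $s$ for each triple $(l,c,s)$. For each level, draw $c_l$ and $\omega_{l,c_l}$ uniformly. Each block $c\ne c_l$ receives one decoy $\Y(l,c,\omega',v,s)$ with uniform $(\omega',v,s)$. Define $\omega_{l,c}=(a,b)$ by $a=-a'$ and $ab=s$. This fixes the secret. Split it into two uniform shares and add the keys. By Lemma \ref{lem:lines}, the instance lies in $\mathcal S$. Fix $l$. We show that a uniformly chosen decoy of level $l$ has expected leakage at least $2^{-29}$.

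\emph{A coupling of sixteen instances.} Draw a uniform pair $J$ of blocks. Draw the other levels, and the level-$l$ decoys outside $J$, as above. For each $c\in J$, draw a uniform word $\omega_c$ and a uniform share $v_c$, and let $\bar c$ be the other block of $J$. Let $\xi(c,s)$ be the secret that results when $c$ is the key block with word $\omega_c$, and $\bar c$ holds a decoy with word $\omega_{\bar c}$ and sign $s$.

The element $\Delta_c=\xi(c,+)-\xi(c,-)$ has order two, since it is non-zero and its $\mathbb Z_D$-component vanishes. We can therefore define
\begin{align*}
V_c^+&=\{v_c,\ v_c+\Delta_c\},\\
V_c^-&=\xi(c,+)-V_c^+=\xi(c,-)-V_c^+.
\end{align*}
Within $J$, area $s$ has four \emph{single} inputs $\Y(l,c,\omega_c,v,s)$, with $c\in J$ and $v\in V_c^s$. It has four \emph{double} inputs, each consisting of one single from each block. Join every double to its two singles. This gives a cycle of length eight for each area, and sixteen edges in total.

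Consider an edge $e$ of area $s$ whose single has block $c$ and share $v$. Let $S_e$ be the instance in which area $s$ holds the double of $e$, and the other area holds its single with block $c$ and share $\xi(c,s)-v\in V_c^{-s}$. In $S_e$, block $c$ holds the keys, and moving along $e$ deletes the decoy in $\bar c$. For a uniform edge, $S_e$ and this decoy are distributed as the random instance and a uniform decoy of level $l$.

\emph{The first visible edge.} For each edge, consider the process $A_t$ that compares its two inputs. Let $\rho\le T$ be the last step at which all sixteen processes are at most $\alpha$. Let $\mathcal E_e$ be the event that $\rho<T$ and that the process of $e$ exceeds $\alpha$ at time $\rho+1$. It is determined by $\tau_{\le\rho}$.

By Minkowski's inequality, $\sqrt{A_t}$ satisfies the triangle inequality on the inputs of an area. Each cycle has diameter four, so any two of the instances $S_e$ have $A_\rho\le32\alpha$. By Lemma \ref{lem:hell}b), their stopped laws are within total variation $8\sqrt\alpha=2^{-7}$.

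Choose two edges $e_0,e_1$ with different key blocks. By Lemma \ref{lem:keys}b), $\TV(P_{S_{e_0}},P_{S_{e_1}})\ge1/2$. Hence $P_{S_{e_0}}(\rho<T)\ge1/2-2^{-7}$, and
\[
\sum_eP_{S_e}(\mathcal E_e)\ge\tfrac12-17\cdot2^{-7}\ge\tfrac14.
\]
By Lemma \ref{lem:hell}a), the leakages of the sixteen decoys sum to at least $\alpha/24$. Their average is at least $2^{-29}$.
\end{proof}

For two equally large areas and $\gamma\le1/d$, this bound is within a factor $O(\log(2+n/(kd)))$ of what Theorem \ref{thm:main} achieves without any secure link.

\section{Application to economic dispatch}\label{sec:edp}
The DEDP of \cite{ZTWA} is
\begin{equation}\label{eq:edp}
\min_{\bm p\in\X}\sum_{i=1}^nF_i(p_i)\quad\text{s.t. }p_{i,\min}\le p_i\le p_{i,\max},
\end{equation}
with $\X=\{\bm p\ge\bm0:\sum_ip_i=1\}$ after scaling the demand. Here $d=n$, so Proposition \ref{prop:thr} gives no saving. The single balance equation allows a better method, based on the variable fixing idea of Bitran and Hax \cite{BH}.

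Start with $G=\emptyset$. In each round, compute $\bm p=\bm x(G)$. Ask the generators in order until one reports a violated upper limit. Do the same for the lower limits. The at most two generators found disclose their limits and join $G$. Stop if there are none.

\begin{prop}
If \eqref{eq:edp} is feasible and the costs are differentiable and strictly convex, this method returns the optimal dispatch with leakage at most $2k(S)$.
\end{prop}
\begin{proof}
Let $\bm p^*=\bm x(B)$ be optimal with $|B|=k(S)$. Generators that do not disclose answer as if they had no limits. It therefore suffices to show that every round before the last adds a member of $B$ to $G$.

Suppose a round does not. Let $i$ be the generator found for the upper limits and $j$ the one found for the lower limits. If one kind of violation does not occur, use the balance equation to choose the missing index so that, in all cases, $p_i^*<p_i$ and $p_j^*>p_j$.

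At $\bm p$, a small shift from $i$ to $j$ is feasible for $G$, since both coordinates move towards $\bm p^*$. At $\bm p^*$, a small shift from $j$ to $i$ is feasible for $B$: each of the two generators either lies outside $B$ or satisfies the relevant limit at $\bm p$. Optimality and strict convexity give
\[
F_i'(p_i)>F_i'(p_i^*)\ge F_j'(p_j^*)>F_j'(p_j)\ge F_i'(p_i),
\]
which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}
Under the conditions of Theorem \ref{thm:main}, we determined up to constant factors the worst-case privacy that local constraints lose when a convex problem is solved over public links. Noise does not improve on selective disclosure, and two equally large secure areas save at most a logarithmic factor. The basic dispatch problem is much more favorable than the general case.

Two questions remain. Our hard instances give an agent many inequalities, and we have not determined the optimal leakage when each agent holds a single one. We have also not decided whether the logarithmic factor is needed for two secure areas.

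\end{document}
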